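\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\di}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Li}{\mathcal L}
\newcommand{\Ai}{\mathcal A}
\newcommand{\Mi}{\mathcal M}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{A non-universal critical exponent for the\\ Stigler--Luckock order book}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the order book model of Stigler and Luckock, in which the bid and ask
prices settle into a competitive window at whose edges the system is critical.
We assume that the demand and supply functions have continuous, nonvanishing
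derivatives and that the window lies in the interior of the price range.
Consider the event that the bid is within $s$ of the lower edge while the ask is
within $s'$ of the upper edge. We prove that its long-run average probability
lies between two constant multiples of $ss'(s+s')^{\kappa-2}$. The exponent
$\kappa$ is an explicit function of demand and supply and takes every value in
$(2,\infty)$. It also governs the mean return time to the empty state near
criticality, for which the related inbox and canyon models have exponent one.
Unlike these models, the order book is transient at its critical point. We prove
this as part of a complete recurrence classification of the model restricted to
interior subintervals.
\end{abstract}

\noindent\emph{Keywords:} Self-organized criticality, Stigler--Luckock model,
bid--ask spread, critical exponent, reflected random walk in a wedge.\\
\emph{MSC 2020:} 82C27, 60K35, 60K25, 60J25.

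\section{Introduction}

\subsection{Description of the model}

The subject of this paper is a model for an order book that was first simulated
by Stigler \cite{Sti64} and later formulated in general by Luckock \cite{Luc03}.
As in the inbox model of Gabrielli and Caldarelli \cite{GC09}, only the best item
of a queue can be removed, and this rule drives the system to a critical state.
Formentin and Swart \cite{FS16} described the critical state of the inbox and
asked how much of its behavior is common to models with such a rule. We show that
the order book shares neither its critical exponent nor its recurrence at the
critical point.

Let $I=(I_-,I_+)$ be a bounded interval of prices. The parameters of the model
are a \emph{demand function} $p$ and a \emph{supply function} $q$. Throughout, we
assume that
\begin{equation}\tag{A}
p,q:\overline I\to[0,\infty)\text{ are continuous, and on $I$ they are $C^1$ with }p'<0<q'.
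\end{equation}
Buyers and sellers arrive according to independent Poisson processes, each with a
price in $\overline I$. Buyers with a price $\geq z$ arrive at rate $p(z)$, and
sellers with a price $\leq z$ arrive at rate $q(z)$.

A \emph{state} $X$ is a collection of buy and sell orders with prices in $I$, in
which each buy order lies below each sell order. For each $z\in I$, we require
that there are only finitely many buy orders above $z$ and sell orders below $z$.
The \emph{bid} $M_-$ is the price of the highest buy order and the \emph{ask}
$M_+$ is the price of the lowest sell order, with $M_\pm:=I_\pm$ if there is no
such order. The Markov process $(X_t)_{t\geq0}$ evolves as follows.
\begin{enumerate}
\item A buyer with price $z$ removes the lowest sell order, if there is one and
its price is at most $z$. Otherwise a buy order is added at $z$, provided that
$z\in I$.
\item A seller with price $z$ removes the highest buy order, if there is one and
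its price is at least $z$. Otherwise a sell order is added at $z$, provided that
$z\in I$.
\end{enumerate}
The \emph{uniform model} has $I=(0,1)$, $p(z)=1-z$ and $q(z)=z$.

A \emph{window} is an interval $W=(x,y)$ with $I_-<x<y<I_+$. Replacing $I$ by $W$
and $p,q$ by their restrictions to $\overline W$ gives the \emph{restricted model}
on $W$. Start this model in the empty state and let $\tau_W$ be the first time it
returns there after leaving. We call the model \emph{positive recurrent} if
$\E[\tau_W]<\infty$, \emph{transient} if $\P[\tau_W=\infty]>0$, and \emph{null
recurrent} otherwise.

\subsection{The critical point}

For a window $W=(x,y)$, define a constant $\ell$ and functions $u,v$ on $[x,y]$ by
\begin{equation}\label{uv}
\frac1\ell:=\frac1{p(y)q(y)}+\int_x^y\frac{\di q}{pq^2},\qquad
u(z):=1-\ell\int_x^z\frac{\di q}{pq^2},\qquad
v:=u-\frac{\ell}{pq}.
\end{equation}
Then $u'<0$ and $v'=\ell p'/(p^2q)<0$, and $0=v(y)\leq v<u\leq u(x)=1$. We also set
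\begin{equation}\label{ddef}
\Lambda:=\ell\Big(\frac1{q(x)}+\frac1{p(y)}\Big),\qquad
d_1:=\Lambda-p(x),\qquad d_2:=\Lambda-q(y).
\end{equation}
Luckock found that in a stationary state, $f_-(z)=\P[M_-\leq z]$ and
$f_+(z)=\P[M_+\geq z]$ solve
\begin{equation}\label{Luck}
f_-\,\di q+p\,\di f_+=0,\qquad f_+\,\di p+q\,\di f_-=0,\qquad f_-(y)=1=f_+(x).
\end{equation}
Swart \cite[Prop.~2 and Thm~3]{Swa18} proved that (\ref{Luck}) has a unique
solution on each window, and that the restricted model is positive recurrent if
and only if $f_-(x)>0$ and $f_+(y)>0$. We check in Subsection~\ref{S:lin} that
$d_1=q(x)f_-(x)$ and $d_2=p(y)f_+(y)$.

A window $J=(a,b)$ is called \emph{competitive} if $d_1=d_2=0$. This is the
critical point of the model. Conditions for the existence and uniqueness of such
a window are given in \cite[Sect.~1.5]{Swa18}. For the uniform model, $a=1-b$ and
$\log(b/a)=1/b$, so that $b\approx0.782$.

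In the inbox model \cite{FS16} and in the one-sided canyon model \cite{Swa17},
the process restricted to the critical interval is null recurrent. Our first
result shows that the order book behaves differently. Part~(i) is Swart's and is
included for completeness.

\begin{theorem}[Recurrence and transience]\label{T:rec}
Assume {\rm(A)}. The restricted model on a window $W$ is
\begin{enumerate}
\item positive recurrent if $d_1>0$ and $d_2>0$,
\item null recurrent if one of $d_1,d_2$ is zero and the other is positive,
\item transient in all other cases, in particular if $W$ is competitive.
\end{enumerate}
Moreover, if $(a,b)$ is a competitive window, then for the model on $I$ started
in a finite state, the set $\{t:M_-(X_t)\leq a,\ M_+(X_t)\geq b\}$ is a.s.\
bounded.
\end{theorem}

\subsection{The bid and the ask near the critical point}

Let $J=(a,b)$ be a competitive window, let $u,v,f_\pm$ be the functions that
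belong to it, and put $V:=p(a)=q(b)$. We will see that
\begin{equation}\label{Udef}
\E[\phi(U)]=\frac1V\int_a^b\phi(u)f_+\,|\di p|+\frac1V\int_a^b\phi(v)f_-\,\di q
\qquad(\phi\text{ bounded})
\end{equation}
defines the law of a random variable $U$ that has a density on $(0,1)$. Set
\begin{equation}\label{kappa}
\xi:=\arccos\frac{\E[U(1-U)]}{\sqrt{\E[U^2]\,\E[(1-U)^2]}}
\quad\text{and}\quad\kappa:=\frac\pi\xi.
\end{equation}
Then $0<\xi<\pi/2$ and hence $\kappa>2$. We describe the joint law of the bid and
the ask by
\[
P_t(s,s'):=\frac1t\int_0^t\P\big[M_-(X_{t'})\leq a+s,\ M_+(X_{t'})\geq b-s'\big]\,\di t'.
\]
Our main result determines this function for large $t$, up to a bounded factor.

\begin{theorem}[Critical exponent]\label{T:main}
Assume {\rm(A)} and let $J=(a,b)$ be a competitive window. There are constants
$0<c<C<\infty$, depending only on $p$ and $q$, such that the following hold.
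\begin{enumerate}
\item For the model on $I$ started in any finite state, and for the restricted
model on $J$ started in any state, one has for all $s,s'>0$ with $s+s'\leq b-a$
\begin{equation}\label{main}
c\,ss'(s+s')^{\kappa-2}\leq\liminf_{t\to\infty}P_t(s,s')
\leq\limsup_{t\to\infty}P_t(s,s')\leq C\,ss'(s+s')^{\kappa-2}.
\end{equation}
The same bounds hold for $\P[M_-\leq a+s,\ M_+\geq b-s']$ under any invariant law
of the restricted model on $J$.
\item For all sufficiently small $\eps>0$,
\[
c\,\eps^{-\kappa}\leq\E\big[\tau_{(a+\eps,b-\eps)}\big]\leq C\eps^{-\kappa}.
\]
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{L:conf} below, part~(i) shows that the spread $M_+-M_-$
exceeds $b-a-\eps$ for a mean fraction of time of order $\eps^\kappa$. Each of the
two prices separately spends a fraction of order $\eps$ within distance $\eps$ of
its edge. A nearly maximal spread is therefore rarer, by a power of $\eps$, than
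it would be if the bid and the ask were independent.

\begin{proposition}[Values of the exponent]\label{P:val}
Every number in $(2,\infty)$ is the exponent $\kappa$ of a model that satisfies
{\rm(A)} and has a competitive window. If $p(z)=e^{-z}$, $q(z)=e^{z-1}$ and
$[0,1]\subset I$, then $J=(0,1)$ and $\kappa=\pi/\arccos\frac13$. For the uniform
model,
\begin{equation}\label{unif}
\kappa=\frac{\pi}{\arccos\frac{1-m}{1+m}}\quad\text{with}\quad
m=2a^2b^2\int_a^bz\Big(\frac1z+\log\frac{1-z}z\Big)^3\di z.
\end{equation}
\end{proposition}

Numerically, these two exponents are about $2.55$ and $3.16$.

\subsection{Discussion and overview}

For the inbox at distance $\eps$ from its critical point, the empty state has
probability $\eps$ and its mean return time is of order $\eps^{-1}$ \cite{FS16}.
The same exponent appears in the canyon model \cite[Thm~2]{Swa17}. By
Theorem~\ref{T:main} and Proposition~\ref{P:val}, the order book has a different
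exponent, which moreover changes with the demand and supply functions. Formentin
and Swart conjectured that the profile of the order book near an edge of $J$ has
the same limiting shape as the inbox. Our results concern the two edges jointly.
They neither use nor contradict that conjecture.

The closest earlier work on the order book is that of Kelly and Yudovina
\cite{KY18} and Swart \cite{Swa18}. Under assumptions on the densities of
arriving prices, Kelly and Yudovina proved that the window exists, identified the
marginal laws of the bid and the ask, and showed that $(a+\eps,b-\eps)$ is empty
infinitely often for each $\eps>0$. Theorem~\ref{T:main} says how often the spread
covers this interval, and Theorem~\ref{T:rec} settles the case $\eps=0$. Both
papers point out that their methods do not give the joint law of the bid and the
ask. Swart's criterion does not distinguish null recurrence from transience.

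Here is an informal explanation of (\ref{kappa}). Most orders in a large book lie
close to $a$ or $b$. An extra buy order at $z$ eventually turns into an extra buy
order near $a$, with probability $u(z)$, or else into a missing sell order near
$b$. The sizes of the two piles thus resemble a reflected random walk in a
quadrant with steps $\pm(U,U-1)$. Its coordinates are negatively correlated, and a
linear map that makes it isotropic turns the quadrant into a wedge of angle $\xi$.

For processes that really live in a quadrant, such exponents are well known. The
harmonic functions we use are those of Varadhan and Williams \cite{VW85,Wil85},
and their use as Lyapunov functions for random walks goes back to
\cite{FMM95,AIM96}. Peign\'e and Woess \cite{PW21} related the recurrence of a
pair of critical queues to the sign of their correlation, and $\pi/\xi$ appears in
\cite{DW15,FR17}. These results do not apply here, because the sizes of the piles
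are not Markov. Their dynamics depend on all the orders in between, and these
relax more and more slowly near the edges.

We deal with this in two steps. First, we replace the state-dependent covariance
of the steps by a constant, using a perturbed test function in the sense of
\cite{Kus84}. The corrector turns out to be a linear functional of the book. Such
functionals, the formula for their generator, and the idea of prescribing that
generator are due to Swart \cite{Swa18}, who also proposed applying them to the
competitive window. Second, we control the orders away from the edges by a cubic
functional that is integrated over all distances to the edge. This is a form of
state space collapse by drift inequalities; compare \cite{ES12}. Both errors are
smaller than the main terms by a power of the size of the book, which is why only
a constant factor is lost in (\ref{main}).

We do not determine that factor. It would be interesting to know whether the
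joint law is asymptotic, as $s,s'\downarrow0$, to a multiple of the positive
harmonic function of the wedge that vanishes on its sides.

Subsection~\ref{S:lin} introduces the linear functionals. In
Subsection~\ref{S:main} we deduce Theorem~\ref{T:main} from two lemmas, whose
proofs follow in Subsection~\ref{S:lem}. Theorem~\ref{T:rec} is proved in
Subsection~\ref{S:rec} and Proposition~\ref{P:val} in Subsection~\ref{S:val}.

\section{Proofs}

\subsection{Linear functionals}\label{S:lin}

Let $G$ be the generator of the process; its jump rates are bounded. We write
$\Delta\psi$ for the change of a function $\psi$ in a jump, and
$\Gamma(\psi,\psi')$ for the integral of $\Delta\psi\,\Delta\psi'$ against the jump
rates. Thus $G(\psi\psi')=\psi G\psi'+\psi'G\psi+\Gamma(\psi,\psi')$.

The \emph{linear functional with weights} $w_\pm$ is the sum of $w_-$ over all buy
orders plus the sum of $w_+$ over all sell orders. As in \cite{Swa18}, $G$ maps it
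to $A_-(M_-)+A_+(M_+)$, where
\begin{equation}\label{Apm}
A_-(m):=\int_{z>m}w_+\,\di q-q(m)w_-(m),\qquad
A_+(m):=\int_{z<m}w_-\,|\di p|-p(m)w_+(m).
\end{equation}
The integrals account for added orders and the other terms for removed ones. We
will always have $w_-(z)=0$ for $z\leq x$ and $w_+(z)=0$ for $z\geq y$, for some
window $(x,y)$ contained in the interval on which the model lives. Then
(\ref{Apm}) is also correct when a side of the book is empty.

Put $j(t):=(t,t-1)\in\R^2$. For any window, (\ref{uv}) and (\ref{ddef}) give
\begin{equation}\label{ident}
\di\big(qj(u)\big)=j(v)\,\di q,\qquad\di\big(pj(v)\big)=j(u)\,\di p,\qquad
(d_1,d_2)=q(y)j(u(y))-p(x)j(v(x)).
\end{equation}
By (\ref{Luck}) and (\ref{ident}), the function $qf_-j(u)+pf_+j(v)$ is constant.
Comparing its values at $x$ and $y$ shows that $d_1=q(x)f_-(x)$ and
$d_2=p(y)f_+(y)$.

By (\ref{ident}), a window $(a,b)$ is competitive if and only if $p(a)=q(b)$ and
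$u(b)=v(a)=:u_*$. In that case the constant above is $Vj(u_*)$, and solving for
$f_\pm$ yields
\begin{equation}\label{fpm}
f_+=V\ell^{-1}q\,(u-u_*),\qquad f_-=V\ell^{-1}p\,(u_*-v).
\end{equation}
These functions are nonnegative, so by (\ref{Luck}), $\di f_-$ and $-\di f_+$ are
probability measures on $[a,b]$. Also $f_+|\di p|+f_-\di q=\di(qf_-)$ has total
mass $V$, which justifies (\ref{Udef}).

As a function of the endpoints of the window, $\Lambda$ is $C^1$, with
\[
\partial_x\Lambda=-\frac{\ell q'(x)}{q(x)^2}\Big(1-\frac\Lambda{p(x)}\Big),\qquad
\partial_y\Lambda=-\frac{\ell p'(y)}{p(y)^2}\Big(1-\frac\Lambda{q(y)}\Big).
\]
Both derivatives vanish at a competitive window $(a,b)$. Hence
\begin{equation}\label{dexp}
(d_1,d_2)=\big(p(a)-p(x),\,q(b)-q(y)\big)+o\big(|x-a|+|y-b|\big).
\end{equation}

For restricted models, the next lemma is a case of \cite[Thm~9]{Swa18}. We extend
the weights beyond the window so that the lemma also applies on $I$.

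\begin{lemma}[Exact functionals]\label{L:exact}
For a window $W=(x,y)$, let $Z=(Z_1,Z_2)$ be the linear functional with weights
\[
w_-(z)=1_{\{z>x\}}\,j\big(u(z\wedge y)\big)\frac{q(z\wedge y)}{q(z)},\qquad
w_+(z)=-1_{\{z<y\}}\,j\big(v(z\vee x)\big)\frac{p(z\vee x)}{p(z)}.
\]
Then $Z_1\leq0$ if $M_-\leq x$, and $Z_2\leq0$ if $M_+\geq y$. For the model on $I$,
one has $GZ_i\geq-d_i$. For the restricted model on $W$,
\begin{equation}\label{GZ}
GZ_1=-d_1+q(x)1_{\{M_-=x\}},\qquad GZ_2=-d_2+p(y)1_{\{M_+=y\}}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the signs of the weights. By (\ref{ident}),
$A_-(m)=-q(y)j(u(y))$ for $m>x$ and $A_+(m)=p(x)j(v(x))$ for $m<y$. These two
vectors add up to $-(d_1,d_2)$. For $m\leq x$, the vector $A_-(m)$ has the extra
term
\[
\big(q(x)-\theta v(x),\ \theta(1-v(x))\big),\qquad
\theta:=\int_m^x\frac{p(x)}p\,\di q\in[0,q(x)].
\]
For $m\geq y$, the vector $A_+(m)$ has the extra term
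\[
\big(\theta'u(y),\ p(y)-\theta'(1-u(y))\big),\qquad
\theta':=\int_y^m\frac{q(y)}q\,|\di p|\in[0,p(y)].
\]
All four entries are nonnegative, and $\theta=\theta'=0$ in the restricted model.
\end{proof}

From here until the end of Subsection~\ref{S:lem}, we fix a competitive window
$J=(a,b)$. We measure how far the prices stray outside it by
\[
\sigma:=\max\{0,\ a-M_-,\ M_+-b\}.
\]
A qualitative form of the following estimate is contained in \cite{KY18}.

\begin{lemma}[Confinement]\label{L:conf}
For the model on $I$ started in a finite state, $\sigma(X_t)=O(t^{-2/5})$ a.s.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:exact} to the window $(a-n^{-2/5},b+n^{-2/5})$, with $n$ large.
By (\ref{dexp}), there is a $c>0$ such that
$Z_i(X_t)\geq Z_i(X_0)+cn^{-2/5}t+\Mi_t$. Here $\Mi$ is a martingale whose
quadratic variation is at most the number of arrivals. The
Burkholder--Davis--Gundy inequality with exponent $20$ gives
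\begin{equation}\label{BDG}
\P\Big[\sup_{t\leq n+1}|\Mi_t|\geq\tfrac12cn^{3/5}\Big]=O(n^{-2}).
\end{equation}
By Borel--Cantelli, a.s.\ for all large $n$, both $Z_1$ and $Z_2$ are positive
throughout $[n,n+1]$. This implies that $\sigma\leq n^{-2/5}$ on that interval.
\end{proof}

Now let $s,s'\geq0$ and put
\[
x:=a+s,\qquad y:=b-s',\qquad\eps:=s\vee s'.
\]
We consider the model on $I$, the restricted model on $J$, and, if $s=s'$, the
restricted model on $(x,y)$. States are finite, except possibly for the model on
$J$ when $s,s'>0$. We always take $\eps$ sufficiently small. The positive constants
$c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend
on $p,q$ and on parameters that have been fixed, but not on $s,s'$, the state, or
the choice among these models.

Call a buy order \emph{counted} if its price is above $x$, and a sell order
\emph{counted} if its price is below $y$. Let $N_1$ and $N_2$ be the numbers of
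counted buy and sell orders, and set
\[
N:=(N_1,N_2),\qquad R:=N_1+N_2,\qquad B_i:=1_{\{N_i=0\}},\qquad B:=B_1+B_2.
\]
The event in Theorem~\ref{T:main} is $\{R=0\}$. Note that $\sigma>0$ implies
$B\geq1$.

Let $u,v$ be the functions of $J$, extended by constants on both sides of $J$. Let
$F$ be the sum of $j(u)$ over the counted buy orders minus the sum of $j(v)$ over
the counted sell orders. Then
\begin{equation}\label{FND}
F=N-(D,D),\qquad\text{where}\quad
D:=\sum_{\text{counted buy}}(1-u)+\sum_{\text{counted sell}}v\ \geq0.
\end{equation}
In particular, $F_i>0$ implies $B_i=0$. We write $\Gamma$ for the matrix with
entries $\Gamma(F_i,F_k)$.

\begin{lemma}[Truncated functionals]\label{L:F}
For all states:
\begin{enumerate}
\item $|F_i|\leq R$, $F_1\vee F_2\geq cR$, and the eigenvalues of $\Gamma$ lie in
$[c,C]$;
\item $GF=\big(q(a)B_1,\,p(b)B_2\big)+O(\eps+\sigma)$;
\item $GF_1\leq CB_1-cs+C(s'^2+\sigma)$ and $GF_2\leq CB_2-cs'+C(s^2+\sigma)$.
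\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $|F_i|\leq R$. Let $t:=\frac12(u+v)(M_-)\in(0,1)$. Then $(1-t)F_1+tF_2$ is
the sum of $u-t$ over the counted buy orders and of $t-v$ over the counted sell
orders. Since $u$ and $v$ are nonincreasing, each term is at least
$\frac12\min(u-v)>0$. This gives $F_1\vee F_2\geq cR$.

In each state, either buy orders can be added throughout $(x,\frac{a+b}2)$, or sell
orders can be added throughout $(\frac{a+b}2,y)$. As $u$ and $v$ are strictly
monotone on $J$, the corresponding jumps of $F$ do not lie on a line through the
origin. This bounds $\Gamma$ from below and proves (i).

Let $m_\pm$ be the points of $[a,b]$ nearest to $M_\pm$. Then
$A_\pm(M_\pm)=A_\pm(m_\pm)+O(\sigma)$. By (\ref{ident}),
\[
\int_m^bj(v)\,\di q+q(m)j(u(m))=Vj(u_*)=\int_a^mj(u)\,|\di p|+p(m)j(v(m))
\qquad(a\leq m\leq b).
\]
Inserting this into (\ref{Apm}), we find that
\[
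GF=B_1q(m_-)j(u(m_-))-B_2p(m_+)j(v(m_+))
+\int_{y\vee m_-}^b\!j(v)\,\di q-\int_a^{x\wedge m_+}\!j(u)\,|\di p|+O(\sigma),
\]
which implies (ii). The first inequality in (iii) is trivial if $B_1=1$. If
$B_1=0$, then $m_+>x$. The first coordinates of the second, third and fourth terms
are then at most $0$, $Cs'^2$ and $-cs$. The other inequality is symmetric.
\end{proof}

We write $F^\delta$ and $R_\delta$ for $F$ and $R$ with $s=s'=\delta$. By
Lemma~\ref{L:F}, we can fix $\delta_0>0$ such that for $\delta\leq\delta_0$ the lemma
applies to $F^\delta$, and
\begin{equation}\label{diag}
GF^\delta_i\leq-c\delta+C\sigma\qquad\text{whenever }F^\delta_i>0.
\end{equation}

\subsection{The critical exponent}\label{S:main}

Fix an initial state, a sequence $t_n\to\infty$ and a free ultrafilter on the
positive integers. For bounded measurable $\psi$, define
\[
\av\psi:=\lim_n\frac1{t_n}\int_0^{t_n}\E[\psi(X_t)]\,\di t,
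\]
where the limit is taken along the ultrafilter. We identify sets of states with
their indicators. This \emph{mean} is positive and linear. Since $(t_n)$ is
arbitrary, it suffices to prove the bounds in (\ref{main}) for $\av{R=0}$.

Dynkin's formula and Lemma~\ref{L:conf} show that
\begin{equation}\label{mean}
\av{G\psi}=0\quad\text{for bounded }\psi,\qquad\qquad
\av{\sigma>\delta}=0\quad\text{for }\delta>0.
\end{equation}
So when $\eps>0$, we need to estimate $G\psi$ only on states with
$\sigma\leq\eps^2$. By the Markov property, for any sets of states $\Ai,\Ai'$,
\begin{equation}\label{reach}
\av{\Ai'}\geq\av{\Ai}\inf_{X\in\Ai}\P^X[X_1\in\Ai'].
\end{equation}

The proof of Theorem~\ref{T:main} has two ingredients. The first says how often
the book is as small as $1/\eps$.

\begin{lemma}[Mass at the diffusive scale]\label{L:macro}
For each $L>0$ there are $c_L,C_L,\eps_L>0$ such that
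\[
c_L\,s/\eps\leq\av{R\leq L/\eps}\leq C_L\,s/\eps
\qquad(0<s\leq s'=\eps\leq\eps_L).
\]
\end{lemma}

The second controls the chance of going on from size $1/\eps$ down to size zero.
We write
\[
\beta:=\kappa-2>0,\qquad\gamma:=\kappa+\tfrac18,
\]
and we read $r/\eps$ as $\infty$ when $\eps=0$.

\begin{lemma}[Almost harmonic functions]\label{L:test}
There are constants $\eta,r\in(0,1)$ and an integer $R_0\geq2$ with the following
property. For all small $s,s'\geq0$, there are functions $\Psi_\pm$ on $\{R\geq1\}$
and a function $H\geq0$ such that:
\begin{enumerate}
\item If $R_0\leq R\leq r/\eps$, then $cR^{-\beta}\leq\Psi_\pm\leq CR^{-\beta}$ and
$|\Delta\Psi_\pm|\leq CR^{-\beta-1}$. If moreover $\sigma^2R\leq1$, then
\[
G(\pm\Psi_\pm+H)\leq-cR^{-\kappa}\big(R^{-\eta}+(\eps R)^\eta\big).
\]
\item If $\eps R>C$, then $H=0$. If $\sigma\leq\eps$, then
$GH\leq C(1+R)^{-\gamma}1_{\{\eps R\leq C\}}$.
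\item One has $H\leq CR^3$. If $\delta>0$, $M_-\leq a+\delta$ and $M_+\geq b-\delta$,
then $H\leq C\delta^2R^3$.
\end{enumerate}
\end{lemma}

We postpone the proofs of these lemmas and first draw a consequence that will also
be used for Theorem~\ref{T:rec}. Fix a smooth function $\chi:[0,\infty)\to[0,1]$
that is one on $[0,2]$ and zero on $[3,\infty)$, and let
\[
\rho:=\big((F_1^+)^2+(F_2^+)^2\big)^{1/2},\qquad\text{where }t^+:=t\vee0.
\]
By Lemma~\ref{L:F}~(i), $cR\leq\rho\leq2R$. The derivative of $\rho^2$ with respect
to $F_i$ vanishes when $B_i=1$. Hence the boundary terms in Lemma~\ref{L:F}~(ii)
do not contribute to the first-order part of the generator of a smooth function
of $\rho^2$.

\begin{lemma}[A bounded Lyapunov function]\label{L:super}
There are an integer $R_1$ and a constant $\delta_1\in(0,\frac{b-a}2)$ with the
following property. Let
$\Ai:=\{R=R_1,\ M_-\leq a+\delta_1,\ M_+\geq b-\delta_1\}$. For all small
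$s,s'\geq0$ there is a function $0\leq T\leq C$ such that
\begin{equation}\label{GT}
GT\leq-c1_\Ai+C\eps^\kappa1_{\{\eps R\leq C\}}.
\end{equation}
This holds on $\{\sigma\leq\eps^2\}$ if $\eps>0$, and on $\{\sigma^2R\leq1\}$ if
$\eps=0$.
\end{lemma}

\begin{proof}
Let $\chi_*:=\chi(\eps\rho/r_1)$. We take $r_1$ so small that $\chi_*=0$ before and
after any jump from a state with $R\geq r/(2\eps)$. There is an $r_2>0$ such that
$\chi_*=1$ before and after any jump from a state with $R\leq r_2/\eps$. Put
$\Phi:=\chi_*\Psi_++H$. For $R\geq R_0$,
\[
G\Phi=\chi_*G(\Psi_++H)+(1-\chi_*)GH+\Psi_+G\chi_*+\Gamma(\chi_*,\Psi_+).
\]
If $R\leq r_2/\eps$, this is at most $-cR^{-\kappa-\eta}$. If $R>r_2/\eps$, the first
term is nonpositive. Since $|\Delta\chi_*|\leq C\eps$ and $|G\chi_*|\leq C\eps^2$, the
other three terms are at most $C\eps^\kappa1_{\{\eps R\leq C\}}$.

Choose $t_0>0$ such that $\Phi\geq t_0$ when $R\in\{R_0,R_0+1\}$. Set
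$T:=\Phi\wedge t_0$ if $R\geq R_0$, and $T:=t_0$ otherwise. Then $GT\leq0$ where
$T=t_0$, and $GT\leq G\Phi$ where $T<t_0$. By parts (i) and (iii) of
Lemma~\ref{L:test}, we can choose first $R_1>R_0+1$ and then $\delta_1$ such that
$\Phi<t_0$ on $\Ai$. For small $\eps$ we have $R_1\leq r_2/\eps$, and (\ref{GT})
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Reflecting the price axis interchanges buyers and sellers and replaces $U$ by
$1-U$. We may therefore assume that $0<s\leq s'=\eps$. We first show that for small
$\eps$,
\begin{equation}\label{goal}
cs\eps^{\kappa-1}\leq\av{R=0}\leq Cs\eps^{\kappa-1}.
\end{equation}

Taking means in (\ref{GT}) and using Lemma~\ref{L:macro}, we get
$\av\Ai\leq Cs\eps^{\kappa-1}$. From a state with $R=0$, the process is in $\Ai$ at
time one if the only arrivals up to that time are $R_1$ buyers with prices in
$(a+\delta_1/2,a+\delta_1)$. This has probability at least $c$, so (\ref{reach})
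gives the upper bound in (\ref{goal}).

For the lower bound, let $T_0:=(\Psi_--\theta\eps^\beta)^+$ if $R_0\leq R\leq r/\eps$,
and $T_0:=0$ otherwise. We fix $\theta$ so large that $T_0=0$ when
$R\geq r/(2\eps)$. There is then an $r_3>0$ such that $T_0>0$ when
$R_0\leq R\leq r_3/\eps$. The function $T_0-H$ is bounded, and on
$\{\sigma\leq\eps^2\}$ we estimate its generator in three cases.
\begin{itemize}
\item If $R\leq R_0$, then $G(T_0-H)\geq-C$.
\item If $R>R_0$ and $T_0>0$, then
$G(T_0-H)\geq G(\Psi_--H)\geq cR^{-\kappa}(\eps R)^\eta\geq c\eps^\kappa$.
\item If $R>R_0$ and $T_0=0$, then $R>r_3/\eps$ and
$G(T_0-H)\geq-GH\geq-C\eps^\gamma1_{\{\eps R\leq C\}}$.
\end{itemize}
Taking means, and using Lemma~\ref{L:macro} and $\gamma>\kappa$, we obtain for small
$\eps$
\[
C\av{R\leq R_0}\geq c\eps^\kappa\av{R\leq r_3/\eps}-C\eps^\gamma\av{R\leq C/\eps}
\geq cs\eps^{\kappa-1}.
\]
From a state with $R\leq R_0$, all counted orders are removed by time one if the
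only arrivals are $N_1$ sellers with prices $\leq x$ and $N_2$ buyers with prices
$\geq y$. Thus (\ref{reach}) completes the proof of (\ref{goal}).

This proves (\ref{main}) when $s'$ is at most some $\eps_0>0$. The mean $\av{R=0}$
is nondecreasing in $s$ and $s'$, and it is at most $\av{B_1}$. By (\ref{marg})
below, $\av{B_1}\leq Cs$ for small $s$, and hence for all $s$. So for $s'>\eps_0$ the
mean is of order $s$, as (\ref{main}) requires. For an invariant law, integrate
(\ref{main}) over the initial state and apply Fatou's lemma to $P_t$ and $1-P_t$.

By (\ref{dexp}) and Swart's criterion, the restricted model on $(a+\eps,b-\eps)$ is
positive recurrent for small $\eps$. By renewal theory, $\av{R=0}$ equals the mean
holding time of the empty state divided by $\E[\tau_{(a+\eps,b-\eps)}]$. That
holding time lies in $[c,C]$, so part~(ii) also follows from (\ref{goal}).
\end{proof}

\subsection{Proof of the lemmas}\label{S:lem}

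\begin{proof}[Proof of Lemma~\ref{L:macro}]
\emph{Step 1: the marginal law.} We claim that for small $s$,
\begin{equation}\label{marg}
cs\leq\av{B_1}\leq Cs\qquad\text{and}\qquad\lim_{n\to\infty}\av{R_s>n}=0.
\end{equation}
Let $\psi_n(t):=(n^2+(t^+)^2)^{1/2}$. Its derivative takes values in $[0,1]$,
vanishes for $t\leq0$, is at least $\frac12$ for $t\geq n$, and has Lipschitz
constant $1/n$. By (\ref{diag}),
\[
G\psi_n(F^s_i)\leq-cs1_{\{F^s_i\geq n\}}+C\sigma+C/n.
\]
We integrate over time and use that $\E[\sigma(X_t)]\to0$ and $\psi_n\geq0$. This
gives
\[
\av{F_i^s\geq n}\leq\frac C{sn}\qquad\text{and}\qquad
\limsup_{t\to\infty}t^{-1}\E\big[\psi_n(F^s_i(X_t))\big]\leq\frac Cn.
\]
By Lemma~\ref{L:F}~(i), the first bound implies the second claim in (\ref{marg}).
The second bound implies that $\E[R_s(X_t)]=o(t)$, and hence $\av{GF^s_1}=0$. The
first claim now follows from parts (ii) and (iii) of Lemma~\ref{L:F}, applied to
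$F^s$.

\emph{Step 2: two barriers.} In the rest of the proof we write $\zeta:=\eps F$ and
consider only states with $\sigma\leq\eps^2$. Let $S$ be either of the functions
\[
S_0:=(\zeta_1^+)^2+(\zeta_2^+)^2,\qquad S_1:=(\zeta_1+1)^2+(\zeta_2^+)^2.
\]
As functions of $\zeta$, both have a Lipschitz gradient with $|\nabla S|^2=4S$. Fix
$L$. On $\{S<L\}$, Lemma~\ref{L:F} gives
\[
GS_0\leq C\eps^2,\qquad GS_1\leq C\eps^2+C\eps B_1,\qquad
\Gamma(S,S)\geq c\eps^2S-C\eps^3,\qquad|\Delta S|\leq C\eps.
\]
For $\nu>0$, let $T:=(e^{-\nu S}-e^{-\nu L})^+$. Then $GT\geq0$ on $\{S\geq L\}$, while
on $\{S<L\}$,
\[
GT\geq Ge^{-\nu S}\geq e^{-\nu S}\big(-\nu GS+c\nu^2\eps^2S\big)-C_\nu\eps^3.
\]

First take $S=S_1$. If $\zeta_1\leq-\frac12$, then $\zeta_2\geq c$ by
Lemma~\ref{L:F}~(i). Hence $S_1\geq c$ for all states. For large $\nu$ and small
$\eps$, it follows that $GT\geq c\eps^21_{\{S_1<L\}}-C\eps B_1$. By (\ref{mean}) and
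(\ref{marg}), $\av{S_1<L}\leq Cs/\eps$. Since $S_1\leq2(1+\eps R)^2$ and $L$ is
arbitrary, this proves the upper bound.

Next take $S=S_0$ and $0<l<L$. For large $\nu$ and small $\eps$, we get
$GT\geq c\eps^21_{\{l<S_0<L\}}-C\eps^21_{\{S_0\leq l\}}$. Therefore
$\av{S_0<L}\leq C\av{S_0\leq l}$. As $S_0=(\eps\rho)^2$, it remains to prove the
lower bound of the lemma for a single value of $L$.

\emph{Step 3: the lower bound.} For $\theta\in(0,1)$, put
\[
E_1:=e^{-2\theta^2\zeta_1}\cosh(\theta\zeta_2^+),\qquad E_2:=e^{-\theta^2\zeta_1}.
\]
By Lemma~\ref{L:F}, we have $q(a)B_1-C\eps\leq GF_1\leq CB_1+C\eps^2$, and
$GF_2\leq-c\eps$ whenever $\zeta_2>0$. Taylor's formula gives
\[
GE_1\leq E_1\Big(-c\theta^2\eps B_1+\eps^2\big(C\theta^2-c\theta\tanh(\theta\zeta_2^+)\big)\Big),
\]
with constants that do not depend on $\theta$. Fix $\theta$ so small that the
coefficient of $\eps^2$ is negative for $\zeta_2\geq1/\theta$. The lower bound on
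$\Gamma$ shows that $GE_2\geq E_2(c\eps^2-C\eps B_1)$ for small $\eps$.

If $B_1=1$, then $\zeta_1\leq0$ and so $E_1\geq E_2\geq1$. Thus for a small fixed
$\mu>0$, the function $\Theta:=E_1-\mu E_2$ satisfies
\[
G\Theta\leq-c\eps B_1+\eps^2\big(CE_2^2\,1_{\{\zeta_2\leq1/\theta\}}-c\mu E_2\big).
\]
The last term is negative unless $\zeta_1\vee\zeta_2\leq C$. In that case
$R\leq L/\eps$ for a fixed $L$, and $E_2\leq C$. Hence
$G\Theta\leq-c\eps B_1+C\eps^21_{\{R\leq L/\eps\}}$.

Since $E_1\geq E_2^2$, the function $\Theta\wedge n$ is bounded. Moreover
$G(\Theta\wedge n)\leq1_{\{\Theta<n\}}G\Theta$, so
\[
\av{B_11_{\{\Theta<n\}}}\leq C\eps\av{R\leq L/\eps}.
\]
Now $\Theta$ is bounded on each set $\{R\leq m\}$, and $R\leq R_s$. By (\ref{marg}),
the left-hand side therefore tends to $\av{B_1}\geq cs$ as $n\to\infty$.
\end{proof}

The proof of Lemma~\ref{L:test} needs two preparations. The first replaces
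$\Gamma$ by the constant matrix
\[
\Sigma:=2V\,\E\big[j(U)^{\otimes2}\big],
\]
which is positive definite and satisfies
$\cos\xi=-\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$.

\begin{lemma}[Linear corrector]\label{L:corr}
There is a matrix-valued linear functional $Q$ with $|Q|\leq CR$,
$|\Delta Q|\leq C$ and
\[
GQ=\Gamma-\Sigma+O(\eps+B).
\]
\end{lemma}

\begin{proof}
If $B=0$, then $x<M_-<M_+<y$ and $\Gamma=\Gamma_-(M_-)+\Gamma_+(M_+)+O(\eps)$, where
\[
\Gamma_-(m):=\int_m^bj(v)^{\otimes2}\di q+q(m)j(u(m))^{\otimes2},\qquad
\Gamma_+(m):=\int_a^mj(u)^{\otimes2}|\di p|+p(m)j(v(m))^{\otimes2}.
\]
For matrix-valued weights $w_\pm$ on $[a,b]$, define $A_\pm$ by (\ref{Apm}), with the
integrals taken inside $[a,b]$. The equations $A_\pm'=\Gamma_\pm'$ read
\[
-(qw_-)'-q'w_+=\Gamma_-',\qquad-(pw_+)'-p'w_-=\Gamma_+'.
\]
This is a linear system for $(qw_-,pw_+)$ with continuous coefficients. Fix any
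solution. There is then a constant matrix $\Sigma'$ such that
\[
A_-(m)+A_+(m')=\Gamma_-(m)+\Gamma_+(m')-\Sigma'\qquad(m,m'\in[a,b]).
\]
We integrate this against the probability measures $\di f_-(m)$ and
$-\di f_+(m')$. By Fubini's theorem and (\ref{Luck}),
\[
\int A_-\,\di f_-=\int w_+f_-\,\di q-\int w_-f_+\,|\di p|=\int A_+\,\di f_+,
\]
so the left-hand side integrates to zero. The same calculation for $\Gamma_\pm$
gives
\[
\Sigma'=2\int j(u)^{\otimes2}f_+\,|\di p|+2\int j(v)^{\otimes2}f_-\,\di q=\Sigma.
\]
Extend $w_\pm$ by constants outside $J$, and let $Q$ be their sum over the counted
orders. If $B=0$, then $GQ=A_-(M_-)+A_+(M_+)+O(\eps)$, which proves the claim. If
$B\geq1$, the claim is trivial.
\end{proof}

The second preparation shows that most orders lie near the edges, so that $F$ is
close to $N$. Define
\[
Y:=\int_\eps^{\delta_0}\delta R_\delta\,\di\delta,\qquad
K:=\int_\eps^{\delta_0}\delta\sum_{i=1}^2\big((F_i^\delta)^+\big)^3\,\di\delta,\qquad
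\varphi:=(1+\rho^2)^{-\gamma/2}\chi(\eps\rho)^4.
\]

\begin{lemma}[Concentration near the edges]\label{L:coll}
If $\delta_0^{-8}\leq R\leq1/(2\eps)$, then $D\leq C(R^{7/8}+R^{1/4}Y)$. For all
states,
\begin{equation}\label{GK}
G(K\varphi)\leq(1+R)^{-\gamma}
\Big(C(1+\sigma^2R^2)1_{\{\eps R\leq C\}}-c\,\chi(\eps\rho)^4Y^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $R_\delta$ is nonincreasing in $\delta$, and $R_\delta\leq R$ for
$\delta\geq\eps$. Hence $R_\delta\leq C\delta^{-2}Y$ for $2\eps\leq\delta\leq\delta_0$. A
counted order that does not contribute to $R_\delta$ contributes at most $C\delta$ to
$D$. So $D\leq C\delta R+R_\delta$, and the choice $\delta=R^{-1/8}$ proves the first
claim.

By Taylor's formula, (\ref{diag}) and Lemma~\ref{L:F}~(i),
\begin{align*}
G\sum_i\big((F_i^\delta)^+\big)^3&\leq(-c\delta+C\sigma)R_\delta^2+C(1+R_\delta)\\
&\leq-\tfrac12c\delta R_\delta^2+C\sigma R^21_{\{\delta\leq C\sigma\}}+C(1+R_\delta).
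\end{align*}
We multiply by $\delta$ and integrate. Since
$Y^2\leq\delta_0\int_\eps^{\delta_0}\delta^2R_\delta^2\,\di\delta$ and $\sigma\leq C$, we
obtain
\[
GK\leq-cY^2+C(1+\sigma^2R^2).
\]
We also have $K\leq CR^2Y$ and $|\Delta K|\leq C(1+RY)$.

Unless $\eps R\leq C$, the function $\varphi$ vanishes before and after any jump and
(\ref{GK}) is trivial. So assume $\eps R\leq C$, and write $\chi$ for
$\chi(\eps\rho)$. When $F$ moves by a bounded amount, $\chi$ changes by $O(\eps)$.
Using Lemma~\ref{L:F}~(ii), whose boundary terms do not contribute, we get
\begin{align*}
|\Delta\varphi|&\leq C(1+R)^{-\gamma-1}(\chi^2+\eps^2),\\
|G\varphi|&\leq C(1+R)^{-\gamma-2}(\chi^2+\eps^2)+C(\eps+\sigma)(1+R)^{-\gamma-1}\chi^3.
\end{align*}
As $\eps^2Y\leq C\eps^2R\leq C$, it follows that
\[
K|G\varphi|+|\Gamma(K,\varphi)|\leq C(1+R)^{-\gamma}\big(1+(1+\sigma R)\chi^2Y\big).
\]
Now add $\varphi\,GK$. The product $(1+\sigma R)\chi^2Y$ is at most a small multiple
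of $\chi^4Y^2$ plus a large multiple of $1+\sigma^2R^2$, which gives (\ref{GK}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:test}]
\emph{Step 1: functions on the quadrant.} Let
$\Li:=\frac12\sum_{i,k}\Sigma_{ik}\partial_i\partial_k$. The map $\Sigma^{-1/2}$ turns
$\Li$ into half the Laplacian, and it turns $[0,\infty)^2$ into a wedge of angle
$\xi$. Let $(\varrho,\vartheta)$ be polar coordinates on this wedge, with
$|\vartheta|\leq\xi/2$, and put $g_{\alpha,\omega}:=\varrho^\alpha\cos(\omega\vartheta)$.
This function is positive if $0<\omega<\kappa$, and
\[
\Li g_{\alpha,\omega}=\tfrac12(\alpha^2-\omega^2)\varrho^{-2}g_{\alpha,\omega}.
\]
On the side where the $i$-th coordinate vanishes, $\partial_i$ differentiates in the
direction of the other side. There, $\partial_ig_{\alpha,\omega}$ is a positive
multiple of
\[
\varrho^{\alpha-1}\big(\alpha\cos\xi\cos\tfrac{\omega\xi}2+\omega\sin\xi\sin\tfrac{\omega\xi}2\big).
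\]
We call this the boundary derivative. For $\alpha=-\omega$, the bracket equals
$-\omega\cos\frac{(\omega+2)\xi}2$. This vanishes at $\omega=\beta$, where it changes
sign from negative to positive.

Let $\eta:=\frac\beta2\wedge\frac1{16}$ and define
\[
h:=g_{-\beta,\beta},\qquad g_1:=-g_{-\beta-\eta,\,\omega_1},\qquad
g_2:=g_{-\beta+\eta,\,\omega_2},
\]
with $\omega_1$ slightly below $\beta+\eta$ and $\omega_2$ slightly above $\beta-\eta$.
Then $\Li h$ and the boundary derivatives of $h$ vanish. For $g_1$ and $g_2$, these
quantities are strictly negative. We extend all three functions from the quadrant
to smooth homogeneous functions on $\R^2\setminus\{0\}$, keeping $h$ positive.

\emph{Step 2: transfer to the order book.} Let $g$ be smooth on
$\R^2\setminus\{0\}$ and homogeneous of degree $\alpha$. For $R\geq1$, set
\[
\tilde g:=g(F)-\tfrac12\sum_{i,k}\partial_i\partial_kg(F)\,Q_{ik}.
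\]
Recall that $|F|\geq cR$, and note that $|GF|\leq C(\eps+B)$. For large $R$, Taylor's
formula and the product rule give
\begin{align*}
G\big(g(F)\big)&=\nabla g(F)\cdot GF+\tfrac12\sum_{i,k}\partial_i\partial_kg(F)\Gamma_{ik}+O(R^{\alpha-3}),\\
G\big(\partial_i\partial_kg(F)Q_{ik}\big)&=\partial_i\partial_kg(F)\,GQ_{ik}
+O\big(R^{\alpha-3}+R^{\alpha-2}(\eps+B)\big).
\end{align*}
We insert Lemmas~\ref{L:F}~(ii) and~\ref{L:corr}, and then replace $F$ by $N$. By
(\ref{FND}), the segment from $F$ to $N$ has length $\sqrt2D$ and stays at distance
at least $cR$ from the origin. The result is
\begin{equation}\label{Gg}
G\tilde g=\Li g(N)+q(a)B_1\partial_1g(N)+p(b)B_2\partial_2g(N)+O(R^{\alpha-2}\mathcal E),
\end{equation}
where $\mathcal E:=(\eps+\sigma)R+(1+D)R^{-1}(1+RB)$.

Suppose that $R$ is large, $\eps R\leq\frac12$ and $\sigma^2R\leq1$. Then $B\in\{0,1\}$
and $\sigma^2R^2\leq RB$. We use the bound on $D$ from Lemma~\ref{L:coll}, together
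with
\[
R^{-3/4}Y(1+RB)\leq R^{-1/8}Y^2+R^{-11/8}(1+RB)^2\leq R^{-1/8}\big(Y^2+2(1+RB)\big).
\]
This gives
\begin{equation}\label{Eps}
\mathcal E\leq\eps R+CR^{-1/8}(1+RB+Y^2).
\end{equation}

\emph{Step 3: conclusion.} For a constant $C_0$ to be chosen, define
\[
\Psi_\pm:=\tilde h\pm\big(\tilde g_1+\eps^\eta\tilde g_2\big),\qquad H:=C_0K\varphi.
\]
The point $N$ lies in the quadrant, and its $i$-th coordinate vanishes when
$B_i=1$. So for states as in (\ref{Eps}), Step~1 and (\ref{Gg}) yield
\[
\pm G\Psi_\pm\leq R^{-\kappa}\Big(-cR^{-\eta}(1+RB)-c(\eps R)^\eta
+C\eps R+CR^{-1/8}(1+RB+Y^2)\Big).
\]
For the same states we have $\chi(\eps\rho)=1$, and (\ref{GK}) yields
\[
GH\leq C_0R^{-\kappa-1/8}\big(C(1+RB)-cY^2\big).
\]
Choose $C_0$ so large that the total coefficient of $Y^2$ is negative. Since
$\eta<\frac18$, we can then choose $R_0$ large and $r$ small so that the first two
terms dominate the remaining ones for $R_0\leq R\leq r/\eps$. This proves the
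generator bound in (i).

For $R$ in this range, regardless of $\sigma$, we have
$\Psi_\pm=h(F)+O\big(R^{-\beta}(R^{-\eta}+(\eps R)^\eta)\big)$ and
$|\Delta\Psi_\pm|\leq CR^{-\beta-1}$. The rest of (i) follows after increasing $R_0$
and decreasing $r$ if necessary. Part~(ii) follows from the definition of $\varphi$
and from (\ref{GK}). For (iii), note that the integrand of $K$ at a point $\delta'$
is at most $2\delta'R^3$. It vanishes for $\delta'\geq\delta$ if $M_-\leq a+\delta$ and
$M_+\geq b-\delta$.
\end{proof}

\subsection{Recurrence and transience}\label{S:rec}

\begin{proof}[Proof of Theorem~\ref{T:rec}]
By Swart's criterion, the restricted model is positive recurrent precisely in
case~(i). If $d_i<0$ for some $i$, then (\ref{GZ}) and the strong law for
martingales show that $Z_i(X_t)\to\infty$ a.s., so the model is transient.

Next let $J=(a,b)$ be competitive and take $s=s'=0$. We treat the restricted model
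on $J$ and the model on $I$ together. We first check that a.s.\ $\sigma^2R\leq1$ at
all large times. In the restricted model, $\sigma=0$. In the model on $I$,
Lemma~\ref{L:F}~(iii) gives $GF_i\leq C\sigma$ whenever $F_i>0$. Going back to the
last time before $t$ at which $F_i\leq0$, or to time zero, we find that
\[
F_i(X_t)\leq|F_i(X_0)|+1+C\int_0^t\sigma(X_{t'})\,\di t'+2\sup_{t'\leq t}|\Mi_{t'}|,
\]
where $\Mi$ is a martingale that satisfies (\ref{BDG}). By Lemma~\ref{L:conf}, it
follows that $R=O(t^{3/5})$ and hence $\sigma^2R=O(t^{-1/5})$ a.s.

Let $\tau_n$ be the first time from $n$ onwards at which $\sigma^2R>1$. By
Lemma~\ref{L:super} with $\eps=0$ and optional stopping,
\[
\E\Big[\int_n^{\tau_n}1_\Ai(X_t)\,\di t\Big]\leq C.
\]
Since a.s.\ $\tau_n=\infty$ for some $n$, the total time spent in $\Ai$ is a.s.\
finite. On the other hand, from any state with $R=0$, the process spends the whole
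time interval $[1,2]$ in $\Ai$ with probability at least $c$. By the conditional
Borel--Cantelli lemma, the set $\{t:R(X_t)=0\}$ is a.s.\ bounded. This proves (iii)
and the last statement of the theorem.

It remains to prove recurrence in case (ii). By symmetry, assume that $d_1=0<d_2$.
Let $R$ now be the number of orders, and let $\Gamma$ be the matrix with entries
$\Gamma(Z_i,Z_k)$. The proof of Lemma~\ref{L:F}~(i) did not use that the window is
competitive, so its conclusion holds for $Z$. Put
\[
S:=(Z_1^+)^3+(Z_2^+)^3,\qquad w:=\big((Z_1^+)^2,(Z_2^+)^2\big).
\]
Then $S$ is of order $R^3$. The boundary terms in (\ref{GZ}) do not contribute to
$GS$, so
\[
GS=-3d_2(Z_2^+)^2+3Z_1^+\Gamma_{11}+3Z_2^+\Gamma_{22}+O(1),\qquad
\Gamma(S,S)=9\,w\cdot\Gamma w+O(R^3).
\]
For large $R$, Taylor's formula gives
\[
GS^{1/6}=\tfrac12S^{-5/6}\Big(-d_2(Z_2^+)^2+Z_1^+\Gamma_{11}+Z_2^+\Gamma_{22}
-\frac{5\,w\cdot\Gamma w}{4S}+O(1)\Big).
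\]
If $Z_2\geq R^{2/3}$, the first term in the bracket dominates. Otherwise
$Z_1\geq cR$, and the bracket is at most $-\frac14Z_1\Gamma_{11}+o(R)$. Thus
$GS^{1/6}\leq0$ when $R$ exceeds some $n_0$.

A nonnegative supermartingale converges. So from any finite state, a.s.\ either
the process enters $\{R\leq n_0\}$ or $R$ stays bounded. By the Markov property,
$\liminf_{t\to\infty}R(X_t)<\infty$ a.s. For each $n$, the probability of emptying a
book with at most $n$ orders in unit time is bounded away from zero. Hence the book
a.s.\ returns to the empty state.
\end{proof}

\subsection{Values of the exponent}\label{S:val}

\begin{proof}[Proof of Proposition~\ref{P:val}]
If $U$ and $1-U$ have the same law and $m:=\E[(2U-1)^2]$, then (\ref{kappa}) reduces
to $\cos\xi=(1-m)/(1+m)$. It therefore suffices to realize each $m\in(0,1)$ in a
model with this symmetry.

For $\mu>-1$, let $\alpha(z):=(1-z)/(1+\mu z)$. This is an involution of $[0,1]$ with
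$\alpha'<0$. On a slightly larger interval $I$, define $p$ and $q$ by
\[
\frac{p'}p=-\frac1{\alpha+z},\qquad\frac{q'}q=-\frac{\alpha'}{\alpha+z},\qquad
p(0)=q(1)=1.
\]
Then (A) holds and $pq(\alpha+z)$ is constant. One checks from this that the
functions (\ref{uv}) of the window $(0,1)$ are $u=\frac12(1+\alpha)$ and
$v=\frac12(1-z)$, with $\ell=\frac12pq(\alpha+z)$. Since $u(1)=v(0)=\frac12$ and
$p(0)=q(1)$, this window is competitive, with $V=1$. By (\ref{fpm}),
\[
f_+\,|\di p|=\frac{\alpha\,\di z}{(\alpha+z)^2},\qquad
f_-\,\di q=\frac{z\,|\di\alpha|}{(\alpha+z)^2}.
\]
The involution $\alpha$ interchanges these two measures. Hence $U$ has the required
symmetry, and
\[
m=2\int_0^1\frac{\alpha^3}{(\alpha+z)^2}\,\di z.
\]
The integrand is at most one, so $m$ is continuous in $\mu$. It tends to $0$ as
$\mu\to\infty$, and to $2\int_0^1(1+z)^{-2}\di z=1$ as $\mu\downarrow-1$. This proves
the first claim. For $\mu=0$ we have $p(z)=e^{-z}$, $q(z)=e^{z-1}$ and $m=\frac12$,
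which gives $\cos\xi=\frac13$.

For the uniform model, let $g(z):=\frac1z+\log\frac{1-z}z$. Using $a+b=1$ and
$\log(b/a)=1/b$, one verifies from (\ref{uv}) that $\ell=\frac12ab$,
$u=\frac12(1+ab\,g)$ and $v(z)=1-u(1-z)$. By (\ref{fpm}),
$V^{-1}f_+|\di p|=zg(z)\,\di z$. Again $U$ and $1-U$ have the same law, and
(\ref{unif}) follows.
\end{proof}

\end{document}
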